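# Efficiency Loss under Minimization Can Persist for a Doubly Exponential Number of Patients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed set of strata, the stratified estimator of the average treatment effect has the same limiting distribution under Pocock–Simon minimization as under simple randomization. We study how many patients this invariance may require, for two equally allocated arms, squared marginal imbalances and a coin bias $p\in(1/2,1)$. For large $K$ we construct a population with at most $K$ strata, each of probability at least $c/K$, and polynomially many dependent, equally weighted factors. At each sample size between $e^K$ and $\exp(e^{cK})$, with high probability, a stratum of non-vanishing probability is split between the arms in a ratio close to $p:(1-p)$. In a heteroscedastic normal model, every estimator then has worst-case mean squared error at least $1/\{4p(1-p)\}-\varepsilon$ times the asymptotic variance. Among designs of polynomial size, this factor cannot be increased, and the loss disappears after $\exp(e^{CK\log K})$ patients.

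## 1 Introduction

Suppose that patients enter a two-arm trial one at a time, and that the arms are to be balanced over several discrete prognostic factors. Minimization (Taves 1974; Pocock and Simon 1975) favours the arm that reduces the imbalance over the marginal levels of the factors. It does not directly control the imbalance within their joint levels, or strata.

Ye, Yi and Shao (2022) showed that this does not matter asymptotically if the analysis is fully stratified. Their estimators, the simplest of which also appears in Bugni, Canay and Shaikh (2019), have limiting distributions that do not depend on the randomization method. The only balance property they need is that the treated fraction in each stratum converges to its target. They identify small strata as a limitation and suggest at least 10 patients per stratum and arm. It is natural to ask whether their result can be made uniform, so that it applies whenever all stratum-arm cells are large.

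For a fixed population and equal allocation, the required convergence follows from Hu and Zhang (2020). They proved that under minimization with squared imbalances, the marginal imbalances are positive recurrent and the within-stratum imbalances are $O_p(\sqrt n)$. Zhao et al. (2024) found by simulation that contrasts of the latter can be more variable than under simple randomization. Imbalances of order $n$ have been found under unequal allocation (Liu, Hu and Ma 2025; Fang and Ma 2026). For a growing number of covariates, Tao and Zhang (2026) bounded the imbalance of the features used in randomization under eigenvalue conditions, and left open the behaviour of other imbalances under a fixed biased coin. None of these results gives the sample size at which invariance takes effect.

We show that in the worst case this sample size is doubly exponential in the number of strata. This happens with equal allocation, no rare stratum and polynomially many factors. Over a doubly exponential range of sample sizes, minimization can lose nearly as much efficiency as the biased coin permits, and no estimator recovers the loss. We also prove an upper bound on the sample size that matches up to a logarithm in the second exponent.

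## 2 Preliminaries

Let $Z$ take values in a finite set of strata, with $\omega_z={\rm pr}(Z=z)>0$. A *factor* is a partition of this set, and its parts are its *levels*. A *design* consists of the $\omega_z$ and $m$ factors that together distinguish all strata. The factors have equal weights and may be repeated, which amounts to allowing integer weights with sum $m$.

Let $I_i=1$ or $-1$ according as patient $i$ receives treatment 1 or 2, and let $Y_i^{(t)}$ be the potential response under treatment $t$. Among the first $n$ patients, $n(z)$ are in stratum $z$, and $n_t(z)$ of these receive treatment $t$. Put $D(z)=n_1(z)-n_2(z)$, and $D(E)=\sum_{z\in E}D(z)$ for a set $E$ of strata.

Let $\Lambda$ be the vector of the $D(E)$ over all levels $E$ of all factors, with Euclidean norm $|\Lambda|$. The *score* $S(z)$ is the sum of $D(E)$ over the $m$ levels containing $z$. A patient in stratum $z$ with assignment $I$ changes $|\Lambda|^2$ by $m+2IS(z)$.

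Fix $p\in(1/2,1)$, and write $q=1-p$ and $\rho=p-q$. We use the following conditions.

**(C1)** The vectors $(Y_i^{(1)},Y_i^{(2)},Z_i)$ are independent and identically distributed.

**(C2)** A patient in stratum $z$ receives treatment 1 with probability $\{1-\rho\,{\rm sgn}\,S(z)\}/2$, where the score is computed from the preceding patients. The randomization uses no other information.

Condition (C2) is Pocock–Simon minimization with squared imbalances. The next condition says that the design has polynomial size.

**(C3)** For a fixed $\kappa\ge1$, there are at most $K$ strata, $m\le K^\kappa$, and $\min_z\omega_z\ge K^{-\kappa}$.

For $\theta=E(Y^{(1)}-Y^{(2)})$, the stratified estimator is
$$\hat\theta=\sum_z\frac{n(z)}n\{\bar Y_1(z)-\bar Y_2(z)\},$$
where the mean of an empty cell is set to zero. For a fixed population with finite second moments, Theorem 1 of Ye, Yi and Shao (2022) gives $\sqrt n(\hat\theta-\theta)\to N(0,\sigma_U^2+\sigma_V^2)$ in distribution, where
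$$\sigma_U^2=2E\{{\rm var}(Y^{(1)}\mid Z)+{\rm var}(Y^{(2)}\mid Z)\},\qquad \sigma_V^2={\rm var}\{E(Y^{(1)}-Y^{(2)}\mid Z)\}.$$
Substituting stratum frequencies and cell means and variances gives their interval
$$\hat\theta\pm1.96\{(\hat\sigma_U^2+\hat\sigma_V^2)/n\}^{1/2}.\tag{1}$$

## 3 Limits of Invariant Inference on Average Treatment Effect

All proofs are in the Supplementary Material. The first result concerns the assignments alone.

**Theorem 1.** *Assume (C1)–(C2), and let $\varepsilon>0$. There is $c=c(p,\varepsilon)>0$ such that for every sufficiently large $K$ there is a design with the following properties. It has at most $K$ strata and at most $K^{20}$ factors, and every $\omega_z\ge c/K$. One stratum $z^*$ has $\omega_{z^*}\ge c$ and*
$${\rm pr}\left[\frac{\min\{n_1(z^*),n_2(z^*)\}}{n(z^*)}\le q+\varepsilon\right]\ge1-\varepsilon\qquad\text{whenever } e^K\le n\le\exp(e^{cK}).\tag{2}$$

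Each patient receives either arm with conditional probability at least $q$, so $q$ in (2) cannot be lowered. By symmetry, each patient still receives treatment 1 with probability exactly $1/2$ given all covariates. The favoured arm is selected by chance early in the trial, and the design then remembers it.

The next result shows that this memory cannot last much longer in any design.

**Theorem 2.** *Assume (C1)–(C2) for a design with $K\ge2$ strata and $m$ factors. Let $Q=(Km)^K/(\rho\min_z\omega_z)$. There is $C$ depending only on $p$ such that, for all $n$ and $z$,*
$$E\{D(z)^2\}\le n\exp(CQ^4).$$

To measure the effect on inference we use a normal model. A lower bound in this model also applies to model free procedures.

**(C4)** Given $Z=z$, $Y^{(t)}\sim N\{\mu_t(z),\sigma^2(z)\}$. The variances lie in $[\eta,1]$ for a fixed $\eta>0$, and the unknown means satisfy $|\mu_t(z)|\le n^{-1/4}$.

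Here $\sigma_U^2\ge4\eta$, while $\sigma_V^2\le4n^{-1/2}$ is negligible. Define the relative risk of an estimator by
$$\mathcal R(\tilde\theta)=\sup_\mu\ nE(\tilde\theta-\theta)^2/\sigma_U^2.$$
The estimator may use the order of enrolment, the design and the true variances.

**Theorem 3.** *Assume (C1) and (C4), and let $K\to\infty$ with $n\ge e^K$.*

*(i) Under (C2)–(C3), $\limsup\mathcal R(\hat\theta)\le1/(4pq)$.*

*(ii) Under (C3) and simple randomization, $\mathcal R(\hat\theta)\to1$. The same holds under (C2)–(C3) if $n\ge\exp\{K^{5(\kappa+1)K}\}$.*

*(iii) For every $\varepsilon>0$ there are $c,\eta>0$, designs as in Theorem 1 and variances $\sigma^2(z)$ such that, under (C2) and for $n\le\exp(e^{cK})$,*
$$\liminf\ \inf_{\tilde\theta}\mathcal R(\tilde\theta)\ge\frac1{4pq}-\varepsilon.$$
*At $\mu=0$, the upper limit of the coverage probability of (1) is then at most $2\Phi(3.92\sqrt{pq})-1+\varepsilon$, where $\Phi$ is the standard normal distribution function.*

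For $\kappa\ge20$, the sample size $n_K$ beyond which invariance of the risk is guaranteed throughout (C3) therefore satisfies
$$cK\le\log\log n_K\le CK\log K.$$
For $p=0.8$, the variance factor is $1.56$ and the coverage bound is about 88%. For $p=0.9$, they are $2.78$ and 76%. These results do not contradict the fixed-population theorem. They show that no polynomial or exponential lower bound on the cell sizes makes it uniform.

## 4 The Example

Let $k$ be a large integer, and put
$$N=C_0k,\qquad w=k^4,\qquad w_0=k^{18},\qquad M=2Nw_0.$$
The integer $C_0$ and the number $v>0$ below depend only on $p$, and are given by Lemmas 4 and 2. The integer $B$ depends only on $p$ and $\varepsilon$.

The strata come in blocks. A *single* is one stratum. A *pair* $g$ consists of two strata $g^+$ and $g^-$. A *table* consists of four strata, listed in the order $11,12,21,22$. A *side* is a single, a pair, or a row or column of a table. We take $\omega_z$ proportional to $\lambda_z$, as follows.

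| Blocks | $\lambda_z$ for each stratum |
|---|---|
| Singles $a_1,\ldots,a_N,b_1,\ldots,b_N$ | $1$ |
| Table $R_0$ | $1$ |
| Gear pairs $g_1,\ldots,g_k,g'_1,\ldots,g'_k$ | $\Gamma=50/\rho^2$ |
| Tables $R_1,\ldots,R_B$ | $k$ |
| Target pair $z^+=z^*$, $z^-$ | $vk/2$ |

Start with $M$ *row factors*, whose levels are the singles, pairs and table rows. Add $M$ *column factors*, whose levels are the singles, pairs and table columns. Then make the following changes, on disjoint sets of factors.

**(a)** For each shift $j$ modulo $N$, take $w_0$ row factors, and in them merge $a_i$ with $b_{i+j}$ for every $i$.

**(b)** For each $i$, merge $a_i$ with row 1 of $R_0$ in $4Nw$ row factors. For each $i$, also take $w$ column factors, and in them merge $a_i$ with column 1 of $R_0$ and $b_i$ with column 2.

**(c)** Take factors $f_0,\ldots,f_k,f'_1,\ldots,f'_k$, of which $f_1,f_4$ are column factors and the rest are row factors. Let $e_j,e'_j$ be the corresponding unit vectors in $\mathbb R^{2k+1}$, and put
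$$\delta_{g_j}=e_{j-1}-e_j-e'_j,\qquad \delta_{g'_j}=e_j-e'_j.$$
Each of these factors $f$ gets two new levels $f^+$ and $f^-$, into which strata are moved as follows.

- If $\delta_g(f)=1$, move $g^\pm$ to $f^\pm$. If $\delta_g(f)=-1$, move $g^\pm$ to $f^\mp$.
- Move strata 11 and 12 of $R_0$ to $f_k^+$ and $f_k^-$, respectively.
- Move row 1 of $R_0$ to $f_0^+$, and its columns 1 and 2 to $f_1^+$ and $f_1^-$.
- For $r\ge1$, move row 1 of $R_r$ to $f_3^+$, and its columns 1 and 2 to $f_4^+$ and $f_4^-$.

**(d)** For each $r\ge1$, take one row factor. Replace row 1 of $R_r$ and the target pair by the two levels $\{11,z^-\}$ and $\{12,z^+\}$.

For large $k$, at least $M/4$ factors of each type are unchanged. There are $2M$ factors, of which $O(k)$ are distinct. Both the number of strata and $\sum_z\lambda_z$ are of order $k$.

The mechanism is as follows. If its ties are broken in a suitable pattern, a table accumulates imbalance in the direction $(1,-1,-1,1)$, which its rows and columns do not detect. The gear pairs divide the accumulation in $R_0$ by about $2^k$ and feed it back in exactly that pattern. The resulting signal sustains itself. Erasing it takes about $2^k$ steps against a drift, which has doubly exponentially small probability. The singles supply a temporary signal that starts the process. The other tables read the signal and together force the target pair out of balance.

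Several ingredients have precedents elsewhere. The gears use the ill-conditioning possible in zero-one matrices (Graham and Sloane 1984). The singles behave like a metastable mean-field magnet (Cassandro et al. 1984), and the tables like ratchets (Reimann 2002). The use of the drift of $|\Lambda|^2$ follows Hu and Zhang (2020).

## 5 Recommendations and Discussions

After minimization, large cells and balanced margins do not ensure balanced strata. We therefore recommend using the realized fractions $n_t(z)/n(z)$ in place of $1/2$ when estimating the variance of $\hat\theta$. This gives the conditional variance in (13) below. By Theorem 3(iii), neither this nor any other change of analysis restores the lost efficiency in our example.

The example is a worst case. Its factors are numerous and strongly dependent, and the sharp constant uses response variances concentrated in one stratum. We make no claim for independent factors, for a fixed number of factors, or under the eigenvalue conditions of Tao and Zhang (2026). The factor $\log K$ between the two bounds on $\log\log n_K$ also remains to be closed.

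# Supplementary Material

## Technical Proofs

### Proof of Theorem 1

Limits are taken as $k\to\infty$. Unless stated otherwise, constants may depend on $p$, $B$ and $\varepsilon$. For a function $V$ of the imbalances, define
$$\mathcal LV=\sum_z\lambda_zE(\text{change in }V\mid\text{current state, next patient in }z).$$
The *drift* of $V$, meaning its expected change per patient, is $\mathcal LV/\sum_z\lambda_z$. We begin with a standard estimate of the type in Hajek (1982).

**Lemma 1.** *Suppose that, until a stopping time $\tau$, an adapted process has increments bounded by $\Delta$ and drift at most $-\vartheta$ whenever it lies in $[x_0,x_1]$, where $0<\vartheta\le\Delta$. If it starts at or below $x_0$, the probability that it reaches $x_1$ by time $\min(n,\tau)$ is at most $n\exp\{-\vartheta(x_1-x_0-\Delta)/\Delta^2\}$.*

*Proof.* Call the process $V$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\vartheta V/\Delta^2)$ is a supermartingale while $V$ is in the interval. Each excursion above $x_0$ starts at or below $x_0+\Delta$, and there are at most $n$ of them. Apply optional stopping to each. ∎

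**A single table.** Let $\ell_{ij}$ be the imbalance of row $i$ plus that of column $j$. The row imbalances and the column imbalances have the same total, so each is a fixed linear combination of the $\ell_{ij}$. Put
$$d=(D_{11},-D_{12},-D_{21},D_{22}),\qquad u=D_{11}-D_{12}.$$
Write the scores as $M\ell_{ij}+\xi_{ij}$, and call the table *driven* if
$$\xi_{11}<M,\qquad \xi_{12}>0,\qquad \xi_{21}>0,\qquad \xi_{22}<0.$$

**Lemma 2.** *There are $v>0$ and a function $\Xi(d)$, depending only on $p$, with the following properties. One assignment changes $\Xi$ by at most 1. The difference $|2\Xi-u|$ is at most four times the largest absolute side imbalance of the table. If the table is driven, the four expected changes in $\Xi$, given an arrival in each of its strata, sum to at least $v$.*

*Proof.* Consider two continuous-time chains started at zero, with arrivals at rate 1 in each stratum. The chain $d(t)$ uses the scores $\ell+(1,1,1,-1)/2$, and $d^0(t)$ uses $\ell+(1,1,1,1)/2$.

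Call two strata neighbours if they share a row or column. In both chains, the coordinate at $z$ rises at rate $p$ and falls at rate $q$ if
$$2d_z-\sum_{z'\text{ neighbour of }z}d_{z'}+\beta_z\tag{3}$$
is negative, and the rates are reversed otherwise. Here $\beta=(1,-1,-1,-1)/2$ for $d$, and $\beta=(1,-1,-1,1)/2$ for $d^0$.

Use the basic coupling (Liggett 1985): each move is made jointly at the smaller of its two rates, and by one chain alone at the excess rate. By (3), this preserves $d\ge d^0+j\mathbf1$ for every integer $j$. Hence $G=\min_z(d_z-d^0_z)$ never decreases. The same coupling preserves the order of two copies of $d$.

From any state, $G$ increases with positive probability. Choose a minimizing $z$ with a non-minimizing neighbour, or choose $z=22$ if all four strata minimize. Joint moves always have rate at least $q$, and they can make (3) equal to $1/2$ for $d^0$. It is then at most $-1/2$ for $d$, so $d_z$ can rise alone. At most four repetitions increase $G$. The probability that this happens within unit time is bounded below when the side imbalances of both chains lie in a fixed bounded set.

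In either chain, the sum of the squared side imbalances has expected rate of change $8-2\rho\sum|\ell_{ij}|$. Its mean at time $L$ is therefore at most $8L$, and $\int_0^LE\sum|\ell_{ij}|\,dt\le4L/\rho$. By Markov's inequality, the side imbalances of both chains are in a fixed bounded set for an expected time at least $L/2$. Thus $EG(L)\ge cL$ for large $L$.

The rule for $d^0$ is invariant under exchanging the rows, so $ED_{11}=ED_{21}$ in that chain. Their sum is the mean of a side imbalance, and neighbouring coordinates of $d^0$ differ by a side imbalance. Hence $E\min_zd^0_z(L)\ge-C\sqrt L$. We can therefore fix $L$ such that $v=L^{-1}E\min_zd_z(L)>0$.

With subscripts denoting initial states, define
$$\Xi(d)=\frac1L\int_0^L\{E_d\min_zd_z(t)-E_0\min_zd_z(t)\}\,dt.$$
This function is nondecreasing, $\Xi(0)=0$, and $\Xi(d+\mathbf1)=\Xi(d)+1$. In particular $\min d\le\Xi(d)\le\max d$, and the first two claims follow. Applying the generator of $d(t)$ to $\Xi$ gives $L^{-1}\{E_d\min d(L)-\min d\}$, which is at least $v$ by monotonicity.

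In a driven table, each coordinate of $d$ is at least as likely to rise as in this chain, because the $\ell_{ij}$ are integers. Monotonicity of $\Xi$ gives the last claim. ∎

**Scores in the example.** Let $s$ be the largest absolute imbalance of any side. For a gear pair, put $s_g=D(g^+)+D(g^-)$ and $u_g=D(g^+)-D(g^-)$. Define $s_*,u_*$ likewise for the target pair, and let $u_r,\Xi_r$ refer to table $R_r$. Put
$$T_a=\sum_iD(a_i),\qquad T_b=-\sum_iD(b_i),\qquad X_r=u_r-u_*,\qquad x=\sum_gu_g\delta_g+u_0e_k.$$
Each factor in (c) involves boundedly many blocks, so $D(f^\pm)=\pm x(f)/2+O(s)$. The two new levels in (d) have imbalances $\pm X_r/2+O(s)$.

Let $\gamma$ have coordinate $2^{-j}$ at $f_j$ and at $f'_j$. It is orthogonal to every $\delta_g$. Define
$$h=\frac{u_0}{2^{k+2}|\gamma|^2},\qquad \tilde x=x-4h\gamma,\qquad y_g=\delta_g^Tx,\qquad y=\max_g|y_g|,\qquad \nu=1+s+y.$$
We regard $h$ as the signal and $\nu$ as the noise. Then $\gamma^T\tilde x=0$, and
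$$\tilde x(f_j)-\tilde x(f'_j)=y_{g'_j},\qquad \tilde x(f_{j-1})-2\tilde x(f_j)=y_{g_j}-y_{g'_j}.$$
So every coordinate of $\tilde x-\tilde x(f_0)\gamma$ is at most $3y$ in absolute value. Orthogonality to $\gamma$ gives $|\tilde x(f_0)|\le9y$. Hence
$$\max_f|\tilde x(f)|\le12y,\qquad D(f_j^\pm)=\pm2^{1-j}h+O(\nu).\tag{4}$$

For $|h|\le2M$, changes (a)–(d) now give
$$S(a_i)=w_0\{4ND(a_i)-T_b\}+O(k^5s),\qquad -S(b_i)=w_0\{-4ND(b_i)-T_a\}+O(k^5s),\tag{5}$$
$$S(g^\pm)=2Ms_g\pm y_g/2+O(s),\qquad S(z^\pm)=2Ms_*\mp\tfrac12\sum_{r=1}^BX_r+O(s).\tag{6}$$
For the tables, with $r\ge1$,
$$\xi(R_0)=h(3,1,1,-1)+wT_a(4N+1,4N,1,0)-wT_b(0,1,0,1)+O(\nu),\tag{7}$$
$$\xi(R_r)=\tfrac18h(3,1,1,-1)+\tfrac12X_r(1,-1,0,0)+O(\nu).\tag{8}$$
The terms containing $T_a$ and $T_b$ in (7) are $O(k^6s)$.

**Lemma 3.** *When $|h|\le2M$,*
$$\mathcal L|\Lambda|^2\le CkM-c|\Lambda|/\sqrt k.\tag{9}$$
*There is also a function $\Psi$ with $0\le\Psi\le Ck|\Lambda|^2$ and increments bounded by $Ck(1+|\Lambda|)$, such that $\mathcal L\Psi\le Ck^2-\nu$ when $|h|\le2M$.*

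*Proof.* Let $\bar S=\max_z|S(z)|$. Differences within pairs in (6) give $y\le C(\bar S+s)$. The contrast $(1,-1,-1,1)$ of the scores of $R_r$ gives $|X_r|\le4\bar S+C\nu$.

Next, bound the side imbalances using (5), averages within pairs in (6), and (7)–(8). Since $w_0|T_a|$ and $w_0|T_b|$ are at most $Ms/2$, we obtain
$$Ms\le Ms/4+C(M+\bar S+k^6s).$$
Hence $s\le C(1+\bar S/M)$. The $O(k)$ levels created in (c)–(d) have imbalance $O(M+\bar S)$, and the other $O(Mk)$ levels have absolute imbalance at most $2s$. Thus $|\Lambda|\le C\sqrt k(M+\bar S)$. Finally,
$$\mathcal L|\Lambda|^2=\sum_z\lambda_z\{2M-2\rho|S(z)|\}\le CkM-2\rho\bar S.$$
This proves (9), and also
$$\mathcal L|\Lambda|^2/M\le Ck-cs.\tag{10}$$

Now let $F=(2/\rho)|\tilde x|^2+\sum_g|y_g||s_g|$. Fix a gear pair $g$, let $t^\pm={\rm sgn}\,S(g^\pm)$, and let $C_1s$ bound the error in (6). Arrivals in $g$ contribute $-4\Gamma y_g(t^+-t^-)+O(1)$ to $\mathcal LF$ through the first term of $F$. Only boundedly many strata change $y_g$, and each has bounded $\lambda_z$. So changes of $y_g$ in the second term contribute $O(1+s)$.

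It remains to count changes of $|s_g|$. Suppose $|y_g|>2C_1s$, so that $S(g^+)-S(g^-)$ has the sign of $y_g$.

- If $t^+\ne t^-$, then $y_g(t^+-t^-)\ge|y_g|$, while changes of $|s_g|$ contribute at most $2\Gamma|y_g|$.
- If $t^+=t^-$, then (6) forces this common sign to be ${\rm sgn}\,s_g\ne0$. Changes of $|s_g|$ then contribute $-2\rho\Gamma|y_g|$.

In both cases the total for $g$ is at most $-2\rho\Gamma|y_g|+C(1+s)$. After increasing $C$, this also holds when $|y_g|\le2C_1s$. By (4), arrivals in $R_0$ contribute at most $96y/\rho+O(1)$ through the first term of $F$. Since $\Gamma=50/\rho^2$,
$$\mathcal LF\le-y+Ck(1+s).$$
Take $\Psi=F+C'k|\Lambda|^2/M$ with $C'$ large, and use (10). The unchanged factors give $s\le2|\Lambda|/\sqrt M$, and hence $|x|\le C|\Lambda|$. The bounds on $\Psi$ and its increments follow. ∎

By (9) and Jensen's inequality, $|\Lambda|$ has drift at most $-ck^{-3/2}$ when $|\Lambda|\ge Mk^2$ and $|h|\le2M$. Its increments are at most $\sqrt{2M}$. For $A\ge Mk^3$, Lemma 1 gives
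$${\rm pr}(|\Lambda|\text{ exceeds }A\text{ by time }n,\text{ before }|h|\text{ exceeds }2M)\le n\exp\{-cA/(Mk^{3/2})\}.\tag{11}$$

**Choosing a direction.** Let $\zeta$ be the smaller of $4^k$ and the first time at which $|h|>2M$ or $|\Lambda|>Mk^3$.

**Lemma 4.** *For a suitable $C_0=C_0(p)$, there are a stopping time $\tau_0$ and a sign $\varsigma$, known at $\tau_0$, with the following property. With probability at least $1-\varepsilon-o(1)$, we have $\tau_0\le k$, and $\varsigma T_a,\varsigma T_b\in[1,4N-1]$ at all times in $[\tau_0,\zeta)$.*

*Proof.* Before $\zeta$, the errors in (5) are $O(k^8\sqrt M)=o(w_0)$.

First count only arrivals in singles. In any fixed number of them, the probability of visiting a single twice is $o(1)$. On a first visit to $a_i$, the total $T_a$ moves in the direction of ${\rm sgn}\,T_b$ with probability $p$, provided $T_b\ne0$. The same holds with the groups exchanged. Either direction always has probability at least $q$.

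Fix an integer $L$. Let $\tau_0$ be the first time at which both totals are at least $L$ or both are at most $-L$, and let $\varsigma$ be their sign. From a state with $T_aT_b\ge0$, this occurs within $2L$ arrivals with probability at least $(q/2)^{2L}$. If such an attempt ends with $T_aT_b<0$, one total has absolute value at most $2L$. As long as visits are first visits, that total drifts towards zero, and $T_aT_b\ge0$ is restored in at most $4L/\rho$ arrivals on average. So there is a constant $L'$ such that $\tau_0$ occurs within $L'$ arrivals, in distinct singles, with probability at least $1-\varepsilon/2-o(1)$. The singles have total probability bounded away from zero, so these arrivals take at most $k$ patients with probability $1-o(1)$.

By symmetry take $\varsigma=1$. While both totals lie in $[1,4N-1]$ and before $\zeta$, (5) shows that every $D(a_i)$ and $-D(b_i)$ follows the same rule. It rises with probability $p$ if it is at most 0, and with probability $q$ otherwise. It suffices to study $N$ walks that follow this rule forever, with a uniformly chosen walk moving at each step. Their total $T$ starts at $L$ or more. At most $L'$ walks start at $\pm1$, and the rest start at zero.

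During the first $N/8$ steps, at least three quarters of the walks are at zero. Thus $T$ has drift at least $\rho/2$, and $e^{-\rho T/2}$ is a supermartingale. In this period $T<4N$, and $T$ reaches zero with probability at most $e^{-\rho L/2}$. Choose $L$ so that this is at most $\varepsilon/4$.

For later steps, give the walks independent Poisson clocks of rate 1. With probability $1-o(1)$, fewer than $N/8$ steps occur by time $1/16$. Let $\alpha(t)$ be the mean of a walk started at 0. The rule is symmetric about $1/2$, so a walk started at 1 has mean $1-\alpha(t)$. Under the basic coupling, these two walks differ by 1 until they merge, which they do at rate $2\rho$ from the state $(0,1)$. Hence $2\alpha(t)$ is the probability of merging by time $t$, and
$$0<\alpha(1/16)\le\alpha(t)\le1/2\qquad(t\ge1/16).$$

The walks are independent. Their drift towards $\{0,1\}$ bounds an exponential moment uniformly in $t$. Chernoff's inequality gives ${\rm pr}\{T(t)\notin[1,4N-1]\}\le Ce^{-c_1N}$ for $t\ge1/16$, where $c_1$ depends only on $p$. The expected number of steps made from such states during $[1/16,4^k]$ is at most $CN4^ke^{-c_1N}$. This tends to zero if $C_0>2/c_1$. With probability $1-o(1)$, more than $4^k+1$ steps have occurred by the end of that interval. Applying this to both groups proves the lemma. ∎

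Rule (C2) is invariant under $D\mapsto-D$. From $\tau_0$ on, we replace $D$ by $\varsigma D$.

**Remembering the direction.** Put $n_*=\exp(2^{k/5})$. Let $\tau_1$ be the first time after $\tau_0$ with $h\ge M/4$. Let $\tau_2$ be the first time from $\tau_1$ on at which $h\notin[M/8,2M]$ or $|\Lambda|>2^{k/4}$.

**Lemma 5.** *With probability at least $1-\varepsilon-o(1)$, we have $\tau_1\le4^k$ and $\tau_2>n_*$.*

*Proof.* Stop all processes when $|h|>2M$ or $|\Lambda|>2^{k/4}$. By (11), the second event occurs first, by time $n_*$, with probability $o(1)$. Define
$$H=\frac{2\Xi_0-2(v+4)\Psi/k^3}{2^{k+2}|\gamma|^2}.$$
By Lemmas 2 and 3, $H=h+o(1)$ uniformly until stopping, and the increments of $H$ are at most $Ck2^{-3k/4}$.

Consider a state in which either $R_0$ is driven or $\nu>k^3$. There $\mathcal L\Xi_0\ge v-(v+4)\nu/k^3$. By Lemma 3, $H$ then has drift at least $c2^{-k}/k$. By Lemma 1, the probability that $H$ crosses a given interval of length 1 downwards through such states, by time $n_*$, is at most
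$$n_*\exp(-c2^{k/2}/k^3)=o(1).\tag{12}$$
We apply this in three regions.

First, suppose $T_a,T_b\in[1,4N-1]$ and $-w/2\le h\le M/4$. If $\nu\le k^3$, then (7) gives
$$\xi_{12},\ \xi_{21},\ -\xi_{22}\ge w/2-O(k^3)>0,\qquad \xi_{11}\le3M/4+o(M).$$
So $R_0$ is driven, and the drift bound holds throughout this region. At $\tau_0\le k$ we have $h=o(1)$. The expected time to leave the region is at most $Ck2^kM=o(4^k)$. By (12), an exit through $h=-w/2$ has probability $o(1)$. Lemma 4 and (11), with $A=Mk^3$ and $n=4^k$, now give $\tau_1\le4^k$ with probability at least $1-\varepsilon-o(1)$.

Second, suppose $M/8\le h\le M/4$. If $\nu\le k^3$, then $\xi(R_0)=h(3,1,1,-1)+O(k^9)$. So $R_0$ is driven whatever the signs of $T_a$ and $T_b$. By (12), with probability $1-o(1)$, $h$ does not fall to $M/8$ between $\tau_1$ and $n_*$.

Third, suppose $M/8\le2M-h\le M/4$. Describe $R_0$ by $D'=-D-(3,0,0,-1)$. This vector follows rule (C2) with scores
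$$-S=M\ell(D')+(2M-h)(3,1,1,-1)+O(k^6\nu),$$
so it is driven if $\nu\le k^3$. Its value of $u$ is $-u_0-3$. The process $H$ built from $D'$, with the same $\Psi$, therefore equals $-h+o(1)$ and has the same positive drift. By (12), with probability $1-o(1)$, $h$ does not cross this region upwards by time $n_*$. ∎

**Unbalancing the target stratum.** Let $8^k\le n\le n_*$. For a function $V$ of the state, write
$$\langle V\rangle=n^{-1}E\Big[1(\tau_1\le4^k)\sum_{\tau_1\le i<\min(\tau_2,n)}V_i\Big].$$
Suppose $V\ge0$, and $V_{\tau_1}\le k^C4^k$ whenever the sum is nonempty. Telescoping gives $\langle\mathcal LV\rangle\ge-o(1)$. We use this for three functions.

For $V=\Psi$, it gives $\langle\nu\rangle\le Ck^2$. Hence $\langle1(\nu>k^3)\rangle=o(1)$.

Next put $\tilde X_r=2\Xi_r-u_*$ for $r\ge1$, so that $|\tilde X_r-X_r|\le4s$. Suppose $h\in[M/8,2M]$, $\nu\le k^3$ and $\tilde X_r\le M/100$. Then (8) shows that $R_r$ is driven, and so $\mathcal L\tilde X_r\ge2vk-vk=vk$. Let $\psi\ge0$ vanish on $[M/100,\infty)$, with $\psi'=-1$ below $M/200$ and $\psi'$ linear in between. At all times counted by $\langle\cdot\rangle$, Taylor's formula gives
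$$\mathcal L\psi(\tilde X_r)\le-vk\,1(\tilde X_r\le M/200)+Ck\,1(\nu>k^3)+Ck/M.$$
Therefore $\langle1(\tilde X_r\le M/200)\rangle=o(1)$.

Call a time *regular* if $\nu\le k^3$ and all $\tilde X_r>M/200$. Put $J=B/1000$. At regular times, (6) gives
$$S(z^+)<2M(s_*-J),\qquad S(z^-)>2M(s_*+J).$$
Let $\chi(0)=0$ and $\chi'(t)=\max\{-1,\min(1,t/J)\}$. At a regular time, there are three possibilities:

- $S(z^+)<0<S(z^-)$;
- $S(z^+)\ge0$, which forces $s_*>J$ and $S(z^-)>0$;
- $S(z^-)\le0$, which forces $s_*<-J$ and $S(z^+)<0$.

In each case, $\chi'(s_*)\{{\rm sgn}\,S(z^+)+{\rm sgn}\,S(z^-)\}\ge1\{S(z^+)\ge0\}$. Consequently,
$$\mathcal L\chi(s_*)\le\frac{vk}2\Big[-\rho\,1\{S(z^+)\ge0\}+\frac1J+3\cdot1(\text{not regular})\Big],$$
and $\langle1\{S(z^+)\ge0\}\rangle\le1/(\rho J)+o(1)$.

Choose $B$ so that $1/(\rho J)\le\varepsilon^2$. By Markov's inequality and Lemma 5, with probability at least $1-2\varepsilon-o(1)$, we have $S(z^+)<0$ at all but a fraction $\varepsilon+o(1)$ of the first $n$ times. At those times, a patient in $z^+$ receives the arm determined by $\varsigma$ with probability $p$. The counts $n_t(z^+)$ differ from their compensators by $O_p(\sqrt n)$, and $\omega_{z^+}\ge c$. This proves the probability bound in (2), with $3\varepsilon$ in place of $\varepsilon$, uniformly in $8^k\le n\le n_*$.

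Given $K$, take the largest $k$ for which the design has at most $K$ strata. Then $6k\le K\le Ck$. Hence $2M\le K^{20}$, $\omega_z\ge c/K$, $8^k\le e^K$ and $n_*\ge\exp(e^{cK})$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

### Proof of Theorem 2

Write $\Lambda=AD$, where $A$ is the zero-one incidence matrix of levels and strata. Then $S=A^T\Lambda$. The integer matrix $A^TA$ has trace $Km$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, and so is at least 1. Every nonzero singular value of $A$ is therefore at least $(Km)^{-K}$. The drift of $|\Lambda|^2$ is thus
$$m-2\rho\sum_z\omega_z|S(z)|\le m-2|\Lambda|/Q.$$
Outside the ball $|\Lambda|\le mQ$, the norm $|\Lambda|$ has drift at most $-1/(2Q)$. The expected time to reach this ball is at most $2Q|\Lambda|$.

By Cramer's rule, the kernel of $A$ has a basis of integer vectors with entries at most $K!$ in absolute value. Suppose $\Lambda=AD$ lies in the ball. Expand the kernel component of $D$ in this basis, and subtract the integer parts of the coefficients. This leaves an integer vector $D'$ with $AD'=\Lambda$ and
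$$\sum_z|D'(z)|\le\sqrt K\,mQ^2+K^2K!\le2Q^3.$$
So a prescribed sequence of at most $2Q^3$ arrivals and assignments returns $\Lambda$ to zero. Its probability is at least $(q\min_z\omega_z)^{2Q^3}\ge e^{-CQ^4}$. After a failed attempt, $|\Lambda|\le3Q^4$. Repeating attempts shows that the expected time to reach zero from any state is at most $e^{CQ^4}(1+|\Lambda|)$.

Let $\tau$ be the first return time from zero to zero. Then $E\tau\le e^{CQ^4}$, and the drift of $|\Lambda|^2$ gives $E\sum_{i<\tau}|\Lambda_i|\le mQ\,E\tau$. Since $\tau^2\le2\sum_{i<\tau}(\tau-i)$, the Markov property gives $E\tau^2\le e^{CQ^4}$, after increasing $C$.

The excursions of $\Lambda$ from zero are independent and identically distributed. Reversing all assignments in one excursion preserves their joint law and all their lengths. Hence their contributions to $D(z)$ at time $n$ are orthogonal, including that of an unfinished excursion. At most $n$ excursions contribute, each by at most its length. Thus $E\{D(z)^2\}\le nE\tau^2$. ∎

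### Proof of Theorem 3

Put $\hat\pi(z)=n_1(z)/n(z)$. Since $n\ge e^K$, condition (C3) gives $\omega_z\ge(\log n)^{-\kappa}$. By Azuma's inequality, outside an event of probability $o(1/n)$ and uniformly in $z$,
$$n(z)=n\omega_z\{1+o(1)\},\qquad q-o(1)\le\hat\pi(z)\le p+o(1).$$
On the exceptional event, the conditional mean squared error of $\hat\theta$ is bounded, so that event is negligible.

Elsewhere, use the decomposition $\hat\theta-\theta=U+V$ of Ye, Yi and Shao (2022), with $V=n^{-1}\sum_i\{\mu_1(Z_i)-\mu_2(Z_i)\}-\theta$. Here $EV^2=\sigma_V^2/n=o(1/n)$. Given the strata and assignments, $U$ is centred normal with variance
$$\frac1n\sum_z\frac{n(z)}n\,\frac{\sigma^2(z)}{\hat\pi(z)\{1-\hat\pi(z)\}}.\tag{13}$$
Since $\sigma_U^2=4\sum_z\omega_z\sigma^2(z)$, this proves (i).

For (ii), it suffices by bounded convergence that $\max_z|\hat\pi(z)-1/2|\to0$ in probability. This is immediate under simple randomization. Under minimization it follows from Theorem 2 and Chebyshev's inequality, because $Q\le K^{(\kappa+1)K+\kappa}/\rho$.

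For (iii), apply Theorem 1 with a small $\varepsilon'$ in place of $\varepsilon$. Write $\omega_*=\omega_{z^*}\ge c$. Take $\sigma^2(z^*)=1$ and $\sigma^2(z)=\eta=c\varepsilon'$ elsewhere, so that $\sigma_U^2\le4\omega_*(1+\varepsilon')$.

Set all means to zero except $\mu_1(z^*)$ and $\mu_2(z^*)$. Give these independent squared-cosine prior densities on $[-n^{-1/4},n^{-1/4}]$, each with Fisher information $\pi^2\sqrt n$. The law of the strata and assignments does not involve the means, so we may condition on them. The two means are then independent under the posterior.

By the van Trees inequality (Gill and Levit 1995), the Bayes risk for a normal mean from $j$ observations of unit variance is at least the reciprocal of $j$ plus the prior information. Hence every estimator satisfies
$$n\sup_\mu E(\tilde\theta-\theta)^2\ge n\omega_*^2\,E\sum_{t=1}^2\frac1{n_t(z^*)+\pi^2\sqrt n}\ge\frac{\omega_*(1-\varepsilon')}{(q+\varepsilon')(p-\varepsilon')}-o(1).$$
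Dividing by $\sigma_U^2$ and taking $\varepsilon'$ small proves the risk bound.

Finally, let $\mu=0$. With probability $1-o(1)$, every cell contains at least $n^{1/2}$ patients, and there are at most $2\log n$ cells. So $\hat\sigma_U^2/\sigma_U^2\to1$ and $\hat\sigma_V^2\to0$ in probability. Given the strata and assignments, $\hat\theta$ is centred normal with variance (13). With probability at least $1-\varepsilon'-o(1)$, this variance is at least
$$\frac{\sigma_U^2}n\cdot\frac{1-o(1)}{4(1+\varepsilon')(q+\varepsilon')(p-\varepsilon')}.$$
Taking $\varepsilon'$ small gives the coverage bound. ∎
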